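\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Moment constrained optimal dividends: sharp bounds for the price of consistent planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dividend problem in which the expected discounted number of dividends may not exceed $1/k$, $0<k<1$, is studied in the diffusion model of Christensen and Lindensj\"o, where the drift is positive at zero and its slope stays uniformly below the discount rate. Their equilibrium is shown to be the only one in pure Markov strategies, and its worst-case performance is determined. First, precommitment is worth less than $1+1/q$ times the equilibrium value, where $q$ is the share of the budget $1/k$ that the equilibrium uses at the initial surplus. For non-decreasing drift the factor is less than $e^k$. Second, a policy that meets the constraint at all times is worth less than twice the equilibrium value. For non-decreasing drift and constant volatility this factor is at most $\exp(1-(1-e^{-k})/k)<e^{1/e}$. Examples show that all four constants are best possible for every $k$.
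\end{abstract}

\section{Introduction}\label{sec:intro}

Let the surplus of a company evolve under $\mathbb P_x$ as
\begin{equation}\label{state}
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t-dD_t,\qquad X_0=x,\qquad D_t=\sum_{n:\tau_n<t}\zeta_n ,
\end{equation}
where $W$ is a Wiener process for a filtration $(\mathcal F_t)_{t\ge0}$ with the usual properties. A dividend policy $S=(\tau_n,\zeta_n)_{n\geq1}$ consists of stopping times, which increase strictly while finite and tend to infinity, and $\mathcal F_{\tau_n}$-measurable amounts $0<\zeta_n\le X_{\tau_n}$. Thus $X_{\tau_n}$ is the surplus before the $n$th dividend and $X_{\tau_n+}$ the surplus after it. The surplus is absorbed at zero, and a dividend that is never paid has $\tau_n=\infty$ and contributes nothing to the sums below. Given a discount rate $r>0$, put
\[
J(x;S):=\E_x\Big(\sum_n e^{-r\tau_n}\zeta_n\Big),\qquad R(x;S):=\E_x\Big(\sum_n e^{-r\tau_n}\Big).
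\]
Christensen and Lindensj\"o \cite{CL} proposed to maximize $J(x;S)$ under the moment constraint
\begin{equation}\tag{MC}\label{MC}
R(x;S)\le \frac1k .
\end{equation}
The maximizer depends on $x$, so the problem is time-inconsistent. They found both the precommitment value $V(x)$ and an equilibrium in the sense of Strotz' consistent planning, whose value we denote by $\hat J(x)$. They also showed that both values converge to the unconstrained optimum $U(x)$ as $k\to0$.

We ask how far the equilibrium can be improved upon. One benchmark is $V$. A precommitted policy may, however, violate \eqref{MC} when the constraint is recomputed at a later date, which the equilibrium never does. Our second benchmark is therefore the best value $V_d$ among policies that satisfy the constraint conditionally at every stopping time, so that
\begin{equation}\label{chain}
\hat J\le V_d\le V\le U .
\end{equation}
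The ratio $V_d/\hat J$ compares policies under the same restriction and measures the loss caused by strategic behavior alone.

Let $0<k<1$ and let the assumptions of \cite{CL} hold; the main ones are $\sup\mu'<r$ and $\mu(0)>0$. Our main result is that
\[
V_d(x)<2\hat J(x)\quad\text{for all }x>0,
\]
and that the constant $2$ cannot be lowered for any $k$, however small. We also prove that there is no other equilibrium in pure Markov strategies, so the loss cannot be avoided by selecting a better one. Equilibria in randomized, time-dependent or history-dependent strategies are not considered. The table lists the exact suprema that we obtain, for each fixed $k$, over models and initial surpluses.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Models satisfying Assumption \ref{ass} & $\sup V_d/\hat J$ & $\sup V/\hat J$\\
\hline
all & $2$ & $\infty$\\
$\mu$ non-decreasing, $\sigma$ constant & $\exp\big(1-\frac{1-e^{-k}}{k}\big)$ & $e^k$\\
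\hline
\end{tabular}
\end{center}
The infinite entry becomes $1+1/q$ if one fixes the share $q$ of the budget $1/k$ that the equilibrium uses at the initial surplus. For a fixed model and initial surplus we show that $U-V$ and $U-\hat J$ are of exact order $k^2$ as $k\to0$. This settles a question raised on numerical grounds in \cite[Section 5.1]{CL}.

Earlier work is reviewed in Section \ref{sec:lit}. Section \ref{sec:model} contains the assumptions, the uniqueness theorem and three lemmas. The equilibrium is compared with $V$ in Section \ref{sec:pre} and with $V_d$ in Section \ref{sec:dyn}. Section \ref{sec:ex} treats the Wiener process with drift and small values of $k$. Appendix \ref{app:model} shows that no finite constant can replace $2$ if the condition $\sup\mu'<r$ is dropped. The remaining proofs are collected in Appendix \ref{app:proofs}.

\subsection{Background and related literature}\label{sec:lit}

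Consistent planning is due to Strotz \cite{Strotz}. The unconstrained dividend problem for general diffusions was solved in \cite{SLG}, and the problem with a fixed cost per dividend in \cite{JS,Paulsen}. The work closest to ours is \cite{CL}, from which we take the model, the equilibrium concept and the two solutions. Results in \cite{CL} are cited by their numbers in the arXiv version of September 2019. Later work on constraints as a source of time-inconsistency includes \cite{CKS}, which characterizes randomized equilibria for stopping under an expectation constraint, and \cite{ST}, which finds equilibria for a penalized dividend problem.

Judging equilibria by their worst-case ratio to an optimum is the idea behind the price of anarchy \cite{KP}. Tight ratios for sophisticated present-biased agents on finite graphs are given in \cite{KOR}, and the effect of time preferences on the price of anarchy is studied in \cite{LDC}. In dividend problems, the loss due to present bias is evaluated numerically in \cite{YWZ}, and the loss due to a fixed payment calendar in \cite{KRS}. We know of no earlier worst-case bound for the equilibrium of \cite{CL}.

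Our upper bounds start by inserting the value function of a given policy into a verification inequality, a device used for dividends in \cite{EK}. We combine it with the link between \eqref{MC} and fixed costs observed in \cite{CL}. The necessary conditions in our uniqueness proof resemble those obtained for stopping problems in \cite{CKS,CL2}.

\section{Model formulation and preliminaries}\label{sec:model}

We fix $r>0$ and let $0<k<1$. (For $k\ge1$, a constraint that is imposed at each dividend date permits at most one dividend.) Except in Proposition \ref{prop:noA3}, a \emph{model} is a pair $(\mu,\sigma)$ satisfying the following conditions, which are equivalent to \cite[Assumption 2.1]{CL}.

\begin{ass}\label{ass}\quad
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $\mu,\sigma\in C^1[0,\infty)$, and $\mu,\sigma,\mu',\sigma'$ are Lipschitz continuous.
\item\label{A2} $\sigma^2>0$ on $[0,\infty)$.
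\item\label{A3} $\sup_{x\ge0}\mu'(x)<r$.
\item\label{A4} $\mu(0)>0$.
\end{enumerate}
\end{ass}

Write $A_Xf=\mu f'+\frac12\sigma^2f''$, and let $g$ solve $A_Xg=rg$ with $g(0)=0$ and $g'(0)>0$. In the absence of dividends, the expected discount factor for reaching $b$ from $x\le b$ before ruin is $g(x)/g(b)$. For $0\le a<b$, the \emph{barrier policy} $(a,b)$ reduces the surplus to $a$ whenever it is at least $b$. Summing a geometric series gives
\begin{equation}\label{barrier}
R(x;a,b)=\frac{g(x\wedge b)}{g(b)-g(a)},\qquad J(x;a,b)=(b-a)R(x;a,b)+(x-b)^+ .
\end{equation}

The next definition restates \cite[Definitions 4.1 and 4.2]{CL}. As in \cite{CKS,CL2}, an agent who deviates by waiting does so until $T_\delta:=\inf\{t\ge0:|X_t-X_0|\ge\delta\}$.

\begin{defi}[Equilibrium]\label{def:eq}
A \emph{pure Markov strategy} $S$ is a dividend policy, defined for every initial surplus, that reduces the surplus from $x$ to $\pi(x)$ whenever $x\in P$ and pays nothing otherwise. Here $P$ is a relatively closed subset of $(0,\infty)$ and $\pi:P\to[0,\infty)\setminus P$ is measurable with $\pi(x)<x$. It is an \emph{equilibrium} if, for all $x>0$,
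\begin{align}
&R(x;S)\le 1/k,\tag{EqI}\label{E1}\\
&\liminf_{\delta\searrow0}\frac{J(x;S)-\E_x\big(e^{-rT_\delta}J(X_{T_\delta};S)\big)}{\E_x(T_\delta)}\ge0,\tag{EqII}\label{E2}\\
&J(x;S)\ge J(y;S)+x-y\quad\text{for all $y\in[0,x]$ with }R(y;S)\le 1/k-1,\tag{EqIII}\label{E3}
\end{align}
where $X$ in \eqref{E2} is the process without dividends.
\end{defi}

Let $V(x)$ be the supremum of $J(x;S)$ under \eqref{MC}, and let $U(x)$ be the optimal value without the constraint, singular dividend policies included. We use the following known results.

\begin{prop}\label{prop:known}\quad
\begin{enumerate}[label=(\roman*)]
\item\label{k1} \textup{(\cite[Lemma 2.2]{CL})} We have $g\in C^3(0,\infty)$ and $g'>0$. There is an $x^*>0$ such that $g''<0$ on $[0,x^*)$ and $g''>0$ on $(x^*,\infty)$.
\item\label{k2} \textup{(\cite{SLG}, \cite[Proposition 2.6]{CL})} $U(x)=g(x\wedge x^*)/g'(x^*)+(x-x^*)^+$.
\item\label{k3} \textup{(\cite[Lemma 4.4, Theorems 4.5 and 4.9]{CL})} The system
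\begin{equation}\label{system}
g(a)=(1-k)g(b),\qquad g'(b)(b-a)=g(b)-g(a),\qquad 0\le a<b,
\end{equation}
has a unique solution $(\hat a,\hat b)$. It satisfies $0<\hat a<x^*<\hat b$, and $\hat a,\hat b\to x^*$ as $k\to0$. The barrier policy $(\hat a,\hat b)$ is an equilibrium.
\item\label{k4} \textup{(\cite[Proposition 3.1, Lemma 3.3, Theorem 3.4, Corollary 3.7]{CL})} For fixed $x>0$, $V(x)$ is attained by a barrier policy $(a,b)$ with $a<x^*<b$ and $R(x;a,b)=1/k$. If $a>0$ then $g'(a)=g'(b)$. Both levels tend to $x^*$ as $k\to0$.
\end{enumerate}
\end{prop}

\begin{thm}[Uniqueness]\label{thm:unique}
In every model, the barrier policy $(\hat a,\hat b)$ is the only equilibrium in the sense of Definition \ref{def:eq}.
\end{thm}

Put
\[
\hat J(x):=J(x;\hat a,\hat b)=\frac{g(x\wedge\hat b)}{g'(\hat b)}+(x-\hat b)^+,\qquad
q(x):=kR(x;\hat a,\hat b)=\frac{g(x\wedge\hat b)}{g(\hat b)},
\]
and $H:=\hat J(\hat b)$. For $x>0$, the number $q(x)\in(0,1]$ is the share of the budget used by the equilibrium. By \eqref{system},
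\begin{equation}\label{identities}
\hat b-\hat a=kH,\qquad \hat J(\hat a)=(1-k)H,\qquad \hat J(x)=Hq(x)+(x-\hat b)^+ .
\end{equation}
The upper bounds rest on two lemmas about the function
\[
\kappa(x):=\hat J(x)-x-(H-\hat b).
\]

\begin{lem}\label{lem:kappa}
The function $\kappa$ vanishes at $\hat a$ and on $[\hat b,\infty)$. There is a $z\in(\hat a,x^*)$ such that $\kappa'>0$ on $[0,z)$ and $\kappa'<0$ on $(z,\hat b)$. The maximum $c:=\kappa(z)$ satisfies
\begin{equation}\label{cbound}
0<c<k\hat J(z)<kH .
\end{equation}
\end{lem}

\begin{lem}\label{lem:verif}
For every dividend policy $S$, every $x>0$ and every stopping time $\rho$,
\begin{gather}
\E_x\big(e^{-r\rho}\hat J(X_\rho)I_{\{\rho<\infty\}}\big)\le\hat J(x),\label{superm}\\
J(x;S)\le\hat J(x)+\E_x\Big(\sum_n e^{-r\tau_n}\big(c-\kappa(X_{\tau_n})\big)I_{\{X_{\tau_n}>z\}}\Big).\label{gain}
\end{gather}
\end{lem}

We also use the functions $h:=g/g'$ and $m:=\mu/r$. The equation for $g$ gives
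\begin{equation}\label{riccati}
\frac{g''}{g'}=\frac{2r}{\sigma^2}(h-m),\qquad h'=1-h\frac{g''}{g'},\qquad h(0)=0 .
\end{equation}
Hence $h-m$ has the sign of $x-x^*$, while $h'\ge1$ on $[0,x^*]$ and $h'<1$ on $(x^*,\infty)$. Note that $H=h(\hat b)$. Our extremal examples have small volatility and are analyzed with the next lemma.

\begin{lem}\label{lem:noise}
Fix a drift satisfying \ref{A1}, \ref{A3} and \ref{A4}, and let $\sigma\equiv\varepsilon>0$. Let $\beta>0$ be the unique solution of $\beta=km(\beta)$, and suppose that $m>0$ on $[0,B]$ for some $B>\beta$. Then, as $\varepsilon\searrow0$,
\[
x^*\to0,\qquad \hat b\to\beta,\qquad H\to m(\beta),\qquad
\sup_{x^*\le x\le B}\Big|\frac{g(x)}{g(\hat b)}-\exp\Big(\int_\beta^x\frac{dy}{m(y)}\Big)\Big|\to0 .
\]
\end{lem}

\section{Comparison with precommitment}\label{sec:pre}

\begin{thm}[General models]\label{thm:pre}\quad
\begin{enumerate}[label=(\roman*)]
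\item In every model and for all $x>0$,
\[
V(x)<\Big(1+\frac1{q(x)}\Big)\hat J(x).
\]
In particular, $V<2\hat J$ on $[\hat b,\infty)$.
\item For every $k\in(0,1)$, $q_0\in(0,1]$ and $\eta>0$, there are a model with constant volatility and an $x>0$ such that $q(x)=q_0$ and $V(x)>(1+1/q_0-\eta)\hat J(x)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Since $\kappa\ge0$ on $[z,\infty)$, inequality \eqref{gain} gives $J(x;S)\le\hat J(x)+cR(x;S)$. By \eqref{MC}, \eqref{cbound} and \eqref{identities},
\[
V(x)\le\hat J(x)+\frac ck<\hat J(x)+H\le\hat J(x)+\frac{\hat J(x)}{q(x)} .
\]

(ii) For $j\in\mathbb N$ take $\sigma\equiv\varepsilon$ and $\mu=rm_j$, where
\begin{equation}\label{drift1}
m_j(x):=1+\Big(1-\frac1j\Big)(x-k)+j\big((k-x)^+\big)^2 .
\end{equation}
Here $m_j\ge1-k$, and $m_j'$ is bounded and Lipschitz with $m_j'\le1-1/j$. So this is a model. Since $m_j(k)=1$, we have $\beta=k$. As $j\to\infty$, $1/m_j(x)$ converges boundedly to $0$ for $x<k$ and to $1/(1+x-k)$ for $x\geq k$. Let first $\varepsilon\searrow0$ and then $j\to\infty$. Lemma \ref{lem:noise} yields, in this iterated limit,
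\begin{equation}\label{limit1}
\hat b\to k,\qquad H\to1,\qquad \frac{g(y)}{g(\hat b)}\to1+(y-k)^+\quad\text{for each fixed }y>0 .
\end{equation}
In each of these models choose $x\in(0,\hat b]$ with $q(x)=q_0$. Fix $a\in(0,k)$ and $b>k+kq_0$. By \eqref{barrier}, \eqref{limit1} and $\hat J(x)=Hq_0$,
\[
R(x;a,b)\to\frac{q_0}{b-k}<\frac1k,\qquad \frac{J(x;a,b)}{\hat J(x)}\to\frac{b-a}{b-k}.
\]
Thus $(a,b)$ eventually satisfies \eqref{MC} at $x$. The last fraction tends to $1+1/q_0$ as $a\searrow0$ and $b\searrow k+kq_0$.
\end{proof}

Letting $q_0\searrow0$ shows that $V/\hat J$ is unbounded over the class of all models. The drifts \eqref{drift1} decrease steeply near zero, and the next result shows that a steep decrease is needed for a large ratio. For $\theta<1$ put
\[
\Gamma(k,\theta):=(1-k\theta)^{1-1/\theta}\quad(\theta\ne0),\qquad \Gamma(k,0):=e^k .
\]

\begin{thm}[Drift with slope bounded below]\label{thm:slope}
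Let $\theta<1$.
\begin{enumerate}[label=(\roman*)]
\item In every model with $\mu'\ge\theta r$ we have $V(x)\le U(x)<\Gamma(k,\theta)\hat J(x)$ for all $x>0$.
\item For $\mu(x)=\mu_0+\theta rx$ with $\mu_0>0$, and $\sigma\equiv\varepsilon$, we have $\sup_{x>0}V(x)/\hat J(x)\to\Gamma(k,\theta)$ as $\varepsilon\searrow0$.
\end{enumerate}
\end{thm}

\begin{proof}
We first show that, in every model,
\begin{equation}\label{supratio}
\sup_{x>0}\frac{V(x)}{\hat J(x)}=\sup_{x>0}\frac{U(x)}{\hat J(x)}=Q:=\frac{g'(\hat b)}{g'(x^*)} .
\end{equation}
We have $U=Q\hat J$ on $[0,x^*]$ and $U'=1\le Q\hat J'$ on $[x^*,\infty)$, so $V\le U\le Q\hat J$. Conversely, fix $b>x^*$. For all small $x$ the policy $(x^*,b)$ satisfies \eqref{MC}, and
\[
\frac{J(x;x^*,b)}{\hat J(x)}=\frac{g'(\hat b)(b-x^*)}{g(b)-g(x^*)}.
\]
This tends to $Q$ as $b\searrow x^*$, which proves \eqref{supratio}.

(i) Put $h^*:=h(x^*)=m(x^*)>0$ and $v(x):=(h(x)-(x-x^*))/h^*$. On $[x^*,\hat b]$ the function $v$ decreases strictly from $v(x^*)=1$, and
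\[
h\ge m\ge h^*+\theta(x-x^*)=h^*+\theta(h-h^*v).
\]
Rearranging gives
\begin{equation}\label{hlower}
\frac{h}{h^*}\ge\frac{1-\theta v}{1-\theta}.
\end{equation}
Since $\hat b-x^*<\hat b-\hat a=kh(\hat b)$, we have $v(\hat b)>(1-k)h(\hat b)/h^*$. Together with \eqref{hlower} this gives $v(\hat b)>v_0:=(1-k)/(1-k\theta)>0$. In particular, the right side of \eqref{hlower} is positive on $[x^*,\hat b]$. By \eqref{riccati}, $g''/g'=(1-h')/h=-v'h^*/h$. Therefore
\[
\log Q=\int_{x^*}^{\hat b}\frac{h^*}{h(x)}\,(-v'(x))\,dx<\int_{v_0}^1\frac{1-\theta}{1-\theta v}\,dv=\log\Gamma(k,\theta).
\]

(ii) Here $\beta=km(0)/(1-k\theta)$ and $m(\beta)=m(0)/(1-k\theta)>0$. Hence Lemma \ref{lem:noise} applies with $B$ slightly larger than $\beta$, and
\[
Q=\frac{m(x^*)}{H}\,\frac{g(\hat b)}{g(x^*)}\to(1-k\theta)\exp\Big(\int_0^\beta\frac{dy}{m(0)+\theta y}\Big)=\Gamma(k,\theta).\qedhere
\]
\end{proof}

\section{Comparison under a dynamic constraint}\label{sec:dyn}

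\begin{defi}\label{def:dyn}
A dividend policy is \emph{dynamically admissible} for the initial surplus $x$ if, for every stopping time $\rho$,
\begin{equation}\tag{DC}\label{DC}
\E_x\Big(\sum_{n:\tau_n\ge\rho}e^{-r(\tau_n-\rho)}\,\Big|\,\mathcal F_\rho\Big)\le\frac1k\quad\text{a.s. on }\{\rho<\infty\}.
\end{equation}
The supremum of $J(x;S)$ over these policies is denoted by $V_d(x)$.
\end{defi}

It suffices to check \eqref{DC} at the dividend dates, as one sees by conditioning at the first dividend date that is not earlier than $\rho$. Hence a pure Markov strategy satisfying \eqref{E1} is dynamically admissible. Taking $\rho=0$ shows that \eqref{DC} implies \eqref{MC}, and \eqref{chain} follows.

For $0<a<y\wedge b$, let $S_{y,a,b}$ be the policy that waits until the surplus reaches $y$, reduces it to $a$, and then follows the barrier policy $(a,b)$. At each of its dividend dates the left side of \eqref{DC} equals $1+R(a;a,b)$. It is therefore dynamically admissible if
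\begin{equation}\label{twostage-adm}
g(a)\le(1-k)g(b).
\end{equation}
Moreover, for $0<x\le y\wedge\hat b$,
\begin{equation}\label{twostage}
\frac{J(x;S_{y,a,b})}{\hat J(x)}=\frac{g(\hat b)}{Hg(y)}\Big(y-a+\frac{(b-a)g(a)}{g(b)-g(a)}\Big).
\end{equation}

\begin{thm}[The price of consistent planning]\label{thm:two}\quad
\begin{enumerate}[label=(\roman*)]
\item In every model, $V_d(x)<2\hat J(x)$ for all $x>0$.
\item For every $k\in(0,1)$ and $\eta>0$, there is a model with constant volatility in which $V_d(x)>(2-\eta)\hat J(x)$ for all $x\in(0,\hat b]$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Define
\begin{equation}\label{Lambda}
\Lambda:=\max_{z\le y\le\hat b}\frac{c/k-\kappa(y)}{\hat J(y)}>0 .
\end{equation}
Since $\kappa=0$ on $[\hat b,\infty)$ and $\hat J$ increases, $c/k-\kappa(y)\le\Lambda\hat J(y)$ for all $y\ge z$. Let $S$ be dynamically admissible. Let $\rho$ be its first dividend date $\tau_n$ with $X_{\tau_n}>z$, and $\rho=\infty$ if there is none. Dividends before $\rho$ contribute nothing to the sum in \eqref{gain}, and each dividend after $\rho$ contributes at most $ce^{-r\tau_n}$. Using \eqref{DC} at $\rho$ and then \eqref{superm}, we obtain
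\begin{align*}
J(x;S)-\hat J(x)&\le\E_x\Big(\Big(c\sum_{n:\tau_n\ge\rho}e^{-r\tau_n}-e^{-r\rho}\kappa(X_\rho)\Big)I_{\{\rho<\infty\}}\Big)\\
&\le\E_x\Big(e^{-r\rho}\Big(\frac ck-\kappa(X_\rho)\Big)I_{\{\rho<\infty\}}\Big)\le\Lambda\hat J(x).
\end{align*}
Thus
\begin{equation}\label{Vd}
V_d\le(1+\Lambda)\hat J .
\end{equation}
Finally, $\Lambda\le c/(k\hat J(z))<1$ by Lemma \ref{lem:kappa}.

(ii) Take the drifts \eqref{drift1}, and fix $a\in(0,k)$ and $b>k+k/(1-k)$. By \eqref{limit1}, $g(a)/g(b)\to1/(1+b-k)<1-k$, so \eqref{twostage-adm} eventually holds. With $y=\hat b$, the ratio \eqref{twostage} converges to
\[
k-a+\frac{b-a}{b-k}.
\]
As $a\searrow0$ and $b\searrow k+k/(1-k)$, this tends to $k+(2-k)=2$.
\end{proof}

\begin{rem}\label{rem:markov}
With $y=b$ the same computation gives the limit $2-k$. In that case the competing policy is the barrier policy $(a,b)$, a pure Markov strategy satisfying \eqref{E1}. For small $k$, almost the whole factor $2$ is thus attained within the strategy class of Definition \ref{def:eq}.
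\end{rem}

A company with constant premium income and interest on its reserves is commonly modeled with constant volatility and non-decreasing drift. For such models the sharp constant is
\[
\Gamma_d(k):=\exp\Big(1-\frac{1-e^{-k}}{k}\Big).
\]
It increases from $1$ to $e^{1/e}\approx1.445$ as $k$ runs through $(0,1)$.

\begin{thm}[Non-decreasing drift and constant volatility]\label{thm:ee}
In every model with non-decreasing drift and constant volatility, $V_d(x)\le\Gamma_d(k)\hat J(x)$ for all $x>0$. For each $k\in(0,1)$, no smaller constant has this property.
\end{thm}

\begin{proof}
\emph{Upper bound.} With $\lambda:=2r/\sigma^2$, differentiation of \eqref{riccati} gives
\[
h''+\lambda(2h-m)h'=\lambda hm'\ge0,\qquad h'(0)=1.
\]
An integrating factor shows that $h'>0$. Since $(\log g)'=1/h$, the function $\log g$ is concave.

Put $p:=1-k$, $\bar c:=c/H$, $t_0:=(z-\hat a)/H$ and
\[
G(t):=\hat J(\hat a+Ht)/H,\qquad 0\le t\le k .
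\]
Then $G$ is log-concave and $G(k)=G'(k)=1$. By \eqref{identities}, $G(t)-t-p=\kappa(\hat a+Ht)/H$. This difference is non-negative and takes its maximum $\bar c$ at $t_0$. Definition \eqref{Lambda} becomes
\begin{equation}\label{LambdaG}
1+\Lambda=\max_{t_0\le t\le k}\frac{t+p+\bar c/k}{G(t)} .
\end{equation}

Let $f(y):=e^{y-1}-y$. This function decreases on $[p,1]$, with $f(1)=0$ and $f(p)=k\log\Gamma_d(k)$. The tangent to $\log G$ at $k$ gives $G(t)\le e^{t-k}$, so
\[
0<\bar c\le\max_{0\le t\le k}\big(e^{t-k}-t-p\big)=f(p).
\]
The continuous function $s\mapsto sf(p/s)$ equals $0$ at $s=p$ and $f(p)$ at $s=1$. Hence there is an $s\in(p,1]$ with
\begin{equation}\label{cs}
\bar c/s=f(p/s)\le f(p).
\end{equation}
Put $t_1:=s-p\in(0,k]$ and $E(t):=s\exp((t+p)/s-1)$. Then $E(0)=p+\bar c$, $E(t_1)=t_1+p\le G(t_1)$, and $E'\le1$ on $[0,t_1]$.

Let $t\in[t_0,k]$. If $t\ge t_1$, then $G(t)\ge t+p\ge s$, so the fraction in \eqref{LambdaG} is at most $1+\bar c/(ks)\le e^{\bar c/(ks)}$. If $t<t_1$, then $t_0<t_1$ and $E(t_0)\le E(0)+t_0=G(t_0)$. The concave function $\log G-\log E$ is thus non-negative at $t_0$ and $t_1$, and hence at $t$. The inequality $y\le e^{y-1}$ now gives
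\[
t+p+\frac{\bar c}{k}\le s\exp\Big(\frac{t+p+\bar c/k}{s}-1\Big)=E(t)e^{\bar c/(ks)}\le G(t)e^{\bar c/(ks)} .
\]
By \eqref{cs} we conclude that $1+\Lambda\le e^{f(p)/k}=\Gamma_d(k)$, and the bound follows from \eqref{Vd}.

\emph{Sharpness.} Take $\sigma\equiv\varepsilon$ and $\mu=rm_j$, where now
\[
m_j(x):=1+\Big(1-\frac1j\Big)\Big(\sqrt{\big((x-k)^+\big)^2+j^{-2}}-j^{-1}\Big).
\]
These are models with non-decreasing drift and $\beta=k$, and $1\le m_j(x)\to1+(x-k)^+$. Let first $\varepsilon\searrow0$ and then $j\to\infty$. By Lemma \ref{lem:noise}, $\hat b\to k$, $H\to1$ and
\[
\frac{g(x)}{g(\hat b)}\to\begin{cases}e^{x-k},&0<x\le k,\\ x+p,&x\ge k.\end{cases}
\]
Put $b_0:=e^{-k}/p-p$ and $y:=k-f(p)/k$. Since $0<f(p)<k^2/2$, we have $b_0>k$ and $0<y<k$. Fix $b>b_0$, so that $e^{-k}<p(b+p)$. For every sufficiently small $a>0$, condition \eqref{twostage-adm} then eventually holds. Pass to the limit in \eqref{twostage}, and then let $a\searrow0$ and $b\searrow b_0$. The result is
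\[
e^{k-y}\Big(y+\frac{pb_0}{k}\Big)=e^{k-y}\Big(y+p+\frac{f(p)}{k}\Big)=e^{f(p)/k}=\Gamma_d(k).\qedhere
\]
\end{proof}

\subsection{Discussion of the worst case}

This subsection is informal and is not used in any proof. In equilibrium, an agent may reduce the surplus only to a level in $[0,\hat a]$, because later agents use up the rest of the budget. If all agents waited for a higher barrier, this interval would grow. No single agent takes that effect into account.

The drifts \eqref{drift1} make the effect as large as possible. The surplus rises very quickly to the level $k$, and above $k$ it grows so that a dividend loses almost no value by being postponed. The equilibrium pays about $k$ as soon as this is available. Discounting between two payments is negligible, so the constraint can be met only through ruin. Each dividend leaves the surplus so close to zero that the company fails with probability about $k$. The owner receives about $1/k$ dividends of size $k$, worth $1$ in total.

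The policy $S_{\hat b,a,b}$ keeps a small reserve, which makes ruin unlikely, and meets the constraint by waiting. It collects the rapid rise $1/k$ times in discounted terms, which is again worth $1$. It also collects the income earned while waiting, which is worth another $1$.

\section{An example}\label{sec:ex}

Let $\mu>0$ and $\sigma>0$ be constant. By Theorems \ref{thm:slope} and \ref{thm:ee},
\[
\hat J>e^{-k}U\qquad\text{and}\qquad \hat J\ge V_d/\Gamma_d(k)>0.69\,V_d\qquad\text{on }(0,\infty),
\]
whatever the values of $\mu$, $\sigma$ and $r$. For the parameters $\mu=0.06$, $\sigma^2=0.03$, $r=0.02$ and $k=0.5$, the levels reported in \cite[Section 5]{CL} are $x^*\approx1.1405$ and $\hat b\approx1.9893$. Formula \eqref{supratio} then gives $\sup_xV(x)/\hat J(x)\approx1.21$. As $\sigma\searrow0$ this supremum tends to $e^{0.5}\approx1.65$.

\subsection{Sensitivity with respect to $k$}

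The computations in \cite[Section 5.1]{CL} indicate that a small $k$, unlike a small fixed cost, has little effect on the value. The next result confirms this in every model.

\begin{thm}\label{thm:smallk}
Fix a model and $x>0$. Put $u:=U(x\wedge x^*)$ and $\gamma:=2(r-\mu'(x^*))/\sigma^2(x^*)>0$. As $k\to0$,
\[
U(x)-V(x)\sim\frac{\gamma}{24}\,u^3k^2,\qquad U(x)-\hat J(x)\sim\frac{\gamma}{18}\,u\,U(x^*)^2k^2 .
\]
In particular, for $x\ge x^*$ the ratio of the second loss to the first tends to $4/3$.
\end{thm}

\begin{rem}
The quadratic rate is not uniform in the model. Over models with $\mu'\ge\theta r$, the supremum of $U/\hat J$ is $\Gamma(k,\theta)=1+(1-\theta)k+O(k^2)$ by Theorem \ref{thm:slope}. Over all models, Theorem \ref{thm:two} shows that the convergence $\hat J/U\to1$ is not uniform at all.
\end{rem}

\appendix

\section{Model discussion}\label{app:model}

Condition \ref{A3} ensures that $g'$ has a single local minimum, and this is what Lemma \ref{lem:kappa} uses. Without it, a policy with memory can collect dividends from many separate ranges of the surplus in turn.

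\begin{prop}\label{prop:noA3}
Let $k\in(0,1)$ and $N\in\mathbb N$. There are a constant $\sigma>0$ and a smooth drift $\mu$, positive at zero and constant for large $x$, with the following property. There exist an equilibrium $\hat S$ and a dynamically admissible policy $S$ such that $J(x;S)\ge NJ(x;\hat S)>0$ for all sufficiently small $x>0$.
\end{prop}

These coefficients satisfy \ref{A1}, \ref{A2} and \ref{A4}, and they satisfy the inequality in \ref{A3} outside a bounded interval. Under these weaker conditions Theorem \ref{thm:two}(i) therefore fails for every finite constant.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
The stated zeros of $\kappa$ follow from \eqref{identities}. On $[0,\hat b]$ we have $\kappa'=g'/g'(\hat b)-1$. This function decreases strictly on $[0,x^*]$ and increases strictly to $0$ on $[x^*,\hat b]$. By Rolle's theorem it has a zero $z\in(\hat a,\hat b)$, which must lie below $x^*$. The signs of $\kappa'$ and the inequality $c>0$ follow. Finally $\hat J(z)<H$, so
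\[
c=\hat J(z)-\hat J(\hat a)-(z-\hat a)<\hat J(z)-(1-k)H<k\hat J(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:verif}]
The function $\hat J$ is non-negative, increasing, $C^1$ and piecewise $C^2$, and $(A_X-r)\hat J=0$ on $(0,\hat b)$. By \ref{A3}, for $x>\hat b$,
\begin{equation}\label{excessive}
(A_X-r)\hat J(x)=\mu(x)-r\hat J(x)\le\mu(\hat b)-rH=-\frac{\sigma^2(\hat b)g''(\hat b)}{2g'(\hat b)}<0 .
\end{equation}
It\^o's formula, localization and Fatou's lemma now give
\[
\E_x\Big(e^{-r\rho}\hat J(X_\rho)I_{\{\rho<\infty\}}+\sum_{n:\tau_n<\rho}e^{-r\tau_n}\big(\hat J(X_{\tau_n})-\hat J(X_{\tau_n+})\big)\Big)\le\hat J(x),
\]
where every term is non-negative. This proves \eqref{superm}. Next,
\[
\zeta_n=\big(\hat J(X_{\tau_n})-\hat J(X_{\tau_n+})\big)+\big(\kappa(X_{\tau_n+})-\kappa(X_{\tau_n})\big).
\]
By Lemma \ref{lem:kappa}, the second bracket is negative if $X_{\tau_n}\le z$, and it never exceeds $c-\kappa(X_{\tau_n})$. Taking $\rho=\infty$ above yields \eqref{gain}.
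\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $(P,\pi)$ be an equilibrium. Write $J$ and $R$ for its two functions, and put $K(x):=J(x)-x$. We have $J\le U$, and \eqref{E3} with $y=0$ gives $J(x)\ge x$. In particular, $P$ is not empty. For $x\in P$ we have $K(x)=K(\pi(x))$ and $R(\pi(x))=R(x)-1\le1/k-1$. Hence \eqref{E3} gives
\begin{equation}\label{star}
K(y)\ge K(x)\quad\text{for all $x\in P$ and }y\ge\pi(x).
\end{equation}
Dynkin's formula and \eqref{E2} give the following test. If $\varphi$ is $C^2$, $\varphi\le J$ near a point $x>0$ and $\varphi(x)=J(x)$, then
\begin{equation}\label{test}
(A_X-r)\varphi(x)\le0 .
\end{equation}

\emph{Step 1: the lowest dividend level is positive.} For $x\in P$, \eqref{star} allows the choice $\varphi(y)=y+K(x)$. Thus $\mu(x)\le rJ(x)\le rU(x)$. Since $U(0+)=0<\mu(0)$, we have $b:=\inf P>0$, and $b\in P$. Put $a:=\pi(b)$. On $[0,b]$, the functions $J$ and $R$ are given by \eqref{barrier}.

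\emph{Step 2: $(a,b)=(\hat a,\hat b)$.} By \eqref{star}, $K$ has a local minimum at $b$, so $K'(b-)\le0$. If $K'(b-)<0$, then for every $M$ the function
\[
\varphi(y)=y+K(b)+\tfrac12K'(b-)(y-b)+M(y-b)^2
\]
lies below $J$ near $b$. For large $M$ this contradicts \eqref{test}. So $K'(b-)=0$, which is the second equation in \eqref{system}.

By the mean value theorem, $g'(y)=g'(b)$ for some $y\in(a,b)$. Then $y<x^*$, so $g'(a)>g'(b)$ and $K'(a+)>0$. Suppose that $R(a)<1/k-1$. A point $a'$ slightly above $a$ would then satisfy $R(a')<1/k-1$ and $K(a')>K(a)=K(b)$, contradicting \eqref{E3} at $b$. Hence $R(a)=1/k-1$, which is the first equation in \eqref{system}. Proposition \ref{prop:known}\ref{k3} gives $(a,b)=(\hat a,\hat b)$.

\emph{Step 3: $P=[\hat b,\infty)$.} By \eqref{star} and \eqref{excessive}, $rJ\ge r\hat J>\mu$ on $(\hat b,\infty)$. Suppose that $(x_1,x_2)$ is a component of $(\hat b,\infty)\setminus P$. If $x_2=\infty$, then $J\le J(x_1)$ on $(x_1,\infty)$, contradicting $J(x)\ge x$. So $x_1,x_2\in P$. By the strong Markov property, $J$ is continuous on $[x_1,x_2]$ and solves $A_XJ=rJ$ in the interior. There $A_XK=rJ-\mu>0$, so $K$ has no interior local maximum. Also $K(x_1)\le K(x_2)$, by \eqref{star} at $x_1$. It follows that $K<K(x_2)$ on $(x_1,x_2)$, which contradicts \eqref{star} at $x_2$.

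\emph{Step 4: $\pi\equiv\hat a$.} Let $x\in P$. Since $\pi(x)<\hat b$ and $R(\pi(x))\le R(\hat a)$, we have $\pi(x)\le\hat a$. Moreover $K(\pi(x))=K(x)\ge K(\hat b)=K(\hat a)$. By Lemma \ref{lem:kappa}, $K$ increases strictly on $[0,\hat a]$, so $\pi(x)=\hat a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
The function $x-km(x)$ is negative at $0$ and has derivative at least $1-k$, so $\beta$ is well defined. Choose constants with $0<\alpha\le1-m'\le L$, and put $w:=h-m$. By \eqref{riccati},
\[
w'=1-m'-\frac{2r}{\varepsilon^2}\,hw .
\]
On $[0,x^*]$ we have $w\le0$ and $h(x)\ge x$, so $w'\ge\alpha+2rx|w|/\varepsilon^2$. Hence, on this interval, $|w(x)|\le m(0)e^{-rx^2/\varepsilon^2}$ and $x^*-x\le|w(x)|/\alpha$. It follows that
\[
x^*\le x+\alpha^{-1}m(0)e^{-rx^2/\varepsilon^2}\quad\text{for every }x>0,
\]
and so $x^*\to0$.

On $[x^*,B]$ we have $w\ge0$ and $h\ge\underline m:=\min_{[0,B]}m$. Thus $w'\le L-2r\underline m\,w/\varepsilon^2$. Since $w(x^*)=0$,
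\begin{equation}\label{wsmall}
0\le h-m\le\frac{L\varepsilon^2}{2r\underline m}\quad\text{on }[x^*,B].
\end{equation}
The function $F(x):=x-kh(x)$ satisfies $F'\ge1-k$ on $[x^*,\infty)$. We have $F(\hat b)=\hat a\in(0,x^*)$ and $F(\beta)=-kw(\beta)$. Once $x^*<\beta$, this gives
\[
|\hat b-\beta|\le\frac{x^*+kw(\beta)}{1-k}\to0 .
\]
The last two claims follow from \eqref{wsmall}, because $H=h(\hat b)$ and $g(x)/g(\hat b)=\exp\big(\int_{\hat b}^x dy/h(y)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smallk}]
Normalize $g'(x^*)=1$, so that $u=g(x\wedge x^*)$. Differentiating $A_Xg=rg$ gives $g'''(x^*)=\gamma$, and thus $g'(x^*+t)=1+\gamma t^2/2+o(t^2)$. Consider barrier policies $(a,b)=(x^*-s,x^*+t)$ with $s,t>0$ and $d:=s+t\to0$. Integration gives
\begin{equation}\label{chord}
\frac{g(b)-g(a)}{d}=1+\frac\gamma6(s^2-st+t^2)+o(d^2).
\end{equation}
It follows that
\begin{equation}\label{loss}
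U(x)-J(x;a,b)=\frac{\gamma u}{6}(s^2-st+t^2)+o(d^2).
\end{equation}
For $x\le x^*$ this is immediate from \eqref{barrier}. For $x>x^*$ we eventually have $x>b$, so the left side equals $U(b)-J(b;a,b)$. We then use \eqref{barrier} together with $U(b)=g(b)+O(d^3)$ and $g(b)\to u$.

For the precommitment policy in Proposition \ref{prop:known}\ref{k4}, the equation $g'(a)=g'(b)$ gives $(s-t)d=o(d^2)$. Hence $s^2-st+t^2\sim d^2/4$. The equation $R(x;a,b)=1/k$ gives $d\sim ku$.

For the equilibrium, the second equation in \eqref{system} says that \eqref{chord} equals $g'(b)$. This gives $(s-2t)d=s^2-st-2t^2=o(d^2)$, and hence $s^2-st+t^2\sim d^2/3$. The first equation in \eqref{system} gives $d\sim kU(x^*)$. Inserting these relations in \eqref{loss} proves both claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noA3}]
\emph{The coefficients.} Let $g_0$ and $(\hat a,\hat b)$ belong to a fixed Wiener process with positive drift. Normalize $g_0'(\hat b)=1$ and put $K_0:=g_0(\hat b)-\hat b$. By Lemma \ref{lem:kappa} and the convexity of $g_0$ beyond $\hat b$, the function $g_0(x)-x$ increases from $0$ to $K_0$ on $[0,\hat a]$, is at least $K_0$ on $[\hat a,\hat b]$, and exceeds $K_0$ on $(\hat b,\infty)$.

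Put $n:=8N$. For a large $L\ge1/(1-k)$, set $b_j:=L^j$ and $a_j:=b_j/2$ for $1\le j\le n$, and $B:=3b_n$. Choose a smooth function $g$ with $g'>0$ such that
\begin{align*}
&g=g_0\ \text{ on }[0,\hat b+1], && g(x)=(B+K_0)e^{(x-B)/(B+K_0)}\ \text{ for }x\ge B-1,\\
&g(b_j)=2b_j, && g(a_j)=\Big(1-\frac1{2n}\Big)g(b_j),
\end{align*}
and $g(x)>x+K_0$ on $(\hat b,B)$. Such a function exists when $L$ is large. Indeed, the prescribed values at $\hat b+1<a_1<b_1<\dots<b_n<B-1$ then increase strictly and lie strictly above the line $x+K_0$. The same holds for their linear interpolation, whose corners can be smoothed while keeping these values.

For a constant $\sigma>0$ to be chosen, define $\mu:=(rg-\frac12\sigma^2g'')/g'$. Then $A_Xg=rg$, and $\mu(0)>0$ because $g_0''(0)<0$. On $[B-1,\infty)$, $\mu$ is a constant smaller than $r(B+K_0)$. Formula \eqref{barrier} remains valid, since its derivation does not use \ref{A3}.

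\emph{The equilibrium.} Let $\hat S$ be given by $P=\{\hat b\}\cup[B,\infty)$ and $\pi\equiv\hat a$. By \eqref{barrier} and \eqref{system}, $J(\cdot;\hat S)=g$ on $[0,\hat b]$, while $J(x;\hat S)=x+K_0$ and $R(x;\hat S)=1/k$ on $P$. This implies \eqref{E1}. Since $g(x)=x+K_0$ at both $\hat b$ and $B$, we have $J(\cdot;\hat S)=g$ on all of $[0,B]$. As $g'(B)=1$, the function $J(\cdot;\hat S)$ is $C^1$ and piecewise $C^2$, with $(A_X-r)J(\cdot;\hat S)\le0$. It\^o's formula gives \eqref{E2}.

Let $T$ be the exit time from $(\hat b,B)$. Since $A_X(g^2)=2rg^2+\sigma^2(g')^2$, Dynkin's formula gives
\[
\E_x(T)\le\frac{g(B)^2}{\sigma^2\min_{[\hat b,B]}(g')^2},\qquad \hat b<x<B .
\]
The function $g$ does not depend on $\sigma$, so we may choose $\sigma$ such that this bound is less than $k/r$. On $(\hat b,B)$ we then have
\[
R(x;\hat S)=\frac{\E_x(e^{-rT})}{k}\ge\frac{1-r\E_x(T)}{k}>\frac1k-1 .
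\]
Hence $R(y;\hat S)\le1/k-1$ only for $y\le\hat a$. The function $J(x;\hat S)-x$ increases to $K_0$ on $[0,\hat a]$ and is at least $K_0$ afterwards. This gives \eqref{E3}.

\emph{The better policy.} Let $S$ pay $n$ dividends, the $j$th when the surplus first reaches $b_j$, reducing it to $a_j$. The expected discount factor between two consecutive dividends is $g(a_j)/g(b_{j+1})\le1/L\le1-k$. At each dividend date the left side of \eqref{DC} is therefore at most $\sum_{i\ge0}(1-k)^i=1/k$. For $0<x\le\hat b$,
\[
J(x;S)=g(x)\sum_{j=1}^n\frac{b_j-a_j}{g(b_j)}\prod_{i<j}\frac{g(a_i)}{g(b_i)}
\ge g(x)\,\frac n4\Big(1-\frac1{2n}\Big)^n\ge\frac n8\,g(x)=NJ(x;\hat S).\qedhere
\]
\end{proof}

\end{document}
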